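# Characterizing the Relaxed Representer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer satisfies the representer theorem for all linear measurements only if it is essentially an increasing function of the Hilbert norm. Kernel methods need much less. Their data are point evaluations, and a kernel expansion that is optimal up to a constant factor is often good enough. We determine when these two relaxations admit new regularizers.

For the Gaussian kernel and a wide class of other entire kernels, in dimension at least two, they do not. Any regularizer with a constant-factor representer theorem, however irregular, is trapped between two radial ones. The reason is that the kernel interpolants of a single function are dense in a sphere. For Matérn kernels, and all kernels with log-Lipschitz spectral density, the conclusion fails for every factor above one. For radial kernels with a regular spectral tail, this is a complete dichotomy.

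## 1. Introduction

Kernel methods fit data by solving

$$\min_{f\in\mathcal H}\ L\big(f(x_1),\dots,f(x_n)\big)+\lambda\,\Omega(f)\tag{1}$$

over the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $\kappa$. They are computable because of the representer theorem (Kimeldorf & Wahba, 1971; Schölkopf et al., 2001): if $\Omega$ is an increasing function of $\|f\|$, nothing is lost by searching only over expansions $\sum_i\alpha_i\kappa(\cdot,x_i)$.

Which other regularizers can be used? Following Argyriou et al. (2009) and Dinuzzo & Schölkopf (2012), Yu et al. (2013) gave an answer that assumes nothing about $\Omega$.

**Theorem 1 (Yu et al., 2013)** *Let $\dim\mathcal H\ge2$. Then $\Omega(Pf)\le\Omega(f)$ for all $f$ and all orthogonal projections $P$ of finite rank iff $\|g\|<\|f\|$ implies $\Omega(g)\le\Omega(f)$.*

They concluded that the representer theorem leaves no room for designing new regularizers. This conclusion rests on two demands that a kernel method does not make. First, the data may be arbitrary linear functionals, whereas (1) contains only point evaluations. Second, the expansion must be exactly optimal, whereas a constant factor would serve many purposes. We therefore ask:

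*For a given kernel, which regularizers lose at most a factor $C$ when (1) is restricted to kernel expansions on the data?*

The proof of Theorem 1 does not answer this. It joins $f$ to $g$ by projections in prescribed directions, which point data do not obviously supply. Replacing them by many small steps does not help, because each step now costs a factor $C$.

The answer depends on the kernel. For the Gaussian kernel on $\mathbb R^d$, $d\ge2$, we prove that every such regularizer satisfies

$$h(\|g\|)\ \le\ \Omega(g)\ \le\ C^5\,h(9\|g\|)\tag{2}$$

on all kernel expansions $g$, for some increasing $h$. If $\Omega$ is lower semicontinuous (l.s.c.), its best factor for point data is exactly its best factor for arbitrary linear measurements. The same holds for every entire translation invariant kernel with a continuous spectral density. Both facts come from a property of interpolation: as the data sites vary, the interpolants of a fixed $f$ are dense in the whole sphere $\{g:\langle g,f-g\rangle=0\}$.

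For the Laplace and Matérn kernels the opposite is true. For each $C>1$ there is a norm with factor $C$ that is not even equivalent to the RKHS norm. Spatial group-lasso penalties also have finite factors.

Section 2 fixes the definitions and reviews earlier work. Section 3 proves the characterization. Section 4 treats kernels that are not entire and derives the dichotomy. Section 5 lists what remains open.

## 2. Previous Work

Throughout, $\mathcal X\subseteq\mathbb R^d$ is a nonempty connected open set, and $\kappa$ is a continuous, strictly positive definite kernel on it. Write $\kappa_x=\kappa(\cdot,x)$. For finite $X\subset\mathcal X$, let $\mathcal H_X=\operatorname{span}\{\kappa_x:x\in X\}$ and let $P_X$ be the orthogonal projection onto $\mathcal H_X$. The space of all kernel expansions is $\mathcal H_0=\bigcup_X\mathcal H_X$.

As in Argyriou et al. (2009), we work with the interpolation problem

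$$\inf_{f\in\mathcal H}\ \Omega(f)\quad\text{s.t.}\quad f(x)=y_x,\ \ x\in X.\tag{3}$$

**Definition 1** *Let $1\le C<\infty$. A function $\Omega:\mathcal H\to[0,\infty]$ is $C$-admissible if, for all $X$ and $y$, restricting (3) to $\mathcal H_X$ multiplies its value by at most $C$. It is boundedly admissible if it is $C$-admissible for some $C$.*

A regularizer given only on $\mathcal H_0$ is extended by $\infty$. In this way the definition also applies to the norm of any Banach space that contains the kernel sections.

**Proposition 1** *$\Omega$ is $C$-admissible iff*

$$\Omega(P_Xf)\le C\,\Omega(f)\quad\text{for all }f\in\mathcal H\text{ and all finite }X.\tag{4}$$

*In that case, for every nonnegative loss, restricting (1) to $\mathcal H_X$ multiplies its infimum by at most $C$. For l.s.c. $\Omega$ the converse holds, even if only the square loss is used.*

*Proof:* The only element of $\mathcal H_X$ that agrees with $f$ on $X$ is $P_Xf$. This gives the first two statements. For the converse, let $\Omega(f)<\infty$. For each $\lambda>0$ there is $g_\lambda\in\mathcal H_X$ with
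$$\sum_{x\in X}(g_\lambda(x)-f(x))^2+\lambda\Omega(g_\lambda)\le C\lambda\Omega(f)+\lambda^2 .$$
Thus $g_\lambda\to P_Xf$ as $\lambda\to0$, and (4) follows. ∎

If arbitrary bounded linear functionals are allowed in (3), the argument of Argyriou et al. (2009) shows that (4) is replaced by

$$\langle f,g\rangle=0\ \Longrightarrow\ \Omega(f)\le C\,\Omega(f+g).\tag{5}$$

The published converse theorems that we know of concern arbitrary functionals and $C=1$. This includes the framework of Argyriou & Dinuzzo (2014) and the Banach space results of Schlegel (2018; 2019). The approximate theorems in the last paper let the error tend to zero, in order to handle infima that are not attained.

Factors $C>1$ with point data were introduced by Song et al. (2013) for the $\ell^1$ coefficient norm, as a *relaxed* representer theorem. Wang et al. (2026) characterize the factor for $\ell^p$ coefficient norms. Shadrin's (2001) bound on the spline projector is a statement of the same kind for univariate splines and the seminorms $\|f^{(m)}\|_{L^p}$. These works study particular regularizers, while we seek all of them.

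## 3. Characterization for Entire Kernels

We treat two classes of kernels.

**Type A.** Here $\mathcal X=\mathbb R^d$ and

$$\kappa(x,y)=\int e^{i(x-y)\cdot\xi}\rho(\xi)\,d\xi .\tag{6}$$

The density $\rho\ge0$ is even, the set $U=\{\rho>0\}$ is nonempty and open, and $\rho$ is continuous on $U$. We require $\int e^{R|\xi|}\rho(\xi)\,d\xi<\infty$ for all $R$, which says that $\kappa$ extends to an entire function. Examples are Gaussian kernels, their finite mixtures and the sinc kernel.

For any kernel of the form (6), $\mathcal H$ consists of the real functions $f(x)=\int_Ue^{ix\cdot\xi}\hat f(\xi)\,d\xi$ with $\|f\|^2=\int_U|\hat f|^2/\rho<\infty$.

**Type B.** Here $\mathcal X$ is arbitrary and
$$\kappa(x,y)=e^{-\gamma|x|^2-\gamma|y|^2}\sum_{n\ge0}a_n(x\cdot y)^n,\qquad\gamma\ge0,\quad a_n>0,\quad a_n^{1/n}\to0 .$$
This covers the Gaussian and exponential kernels on any domain, however small. The functions $e^{-\gamma|x|^2}x^\alpha$ form an orthogonal basis of $\mathcal H$.

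Both classes have the following properties.

- **(P1)** Every $f\in\mathcal H$ extends to an entire function on $\mathbb C^d$, and $\beta(z)=\sup_{\|f\|\le1}|f(z)|$ is positive and locally bounded. By Montel's theorem, weakly convergent sequences converge locally uniformly on $\mathbb C^d$.
- **(P2)** The values and gradients of $f\in\mathcal H$ at finitely many points of $\mathcal X$ can be prescribed freely.

Local boundedness follows from the Cauchy–Schwarz inequality. For type B the rest is clear from the basis. For type A, $\beta(z)>0$ because $y\mapsto\kappa_y(z)$ is a nonzero entire function. Property (P2) holds because a nonzero exponential polynomial cannot vanish on the open set $U$.

Our main result is the following.

**Theorem 2** *Let $d\ge2$, let $\kappa$ be of type A or B, and let $0<\theta<1$. There is an integer $N=N(\theta,\kappa,\mathcal X)$ such that the following statements hold for every $\Omega:\mathcal H\to[0,\infty]$.*

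*(a) If $\Omega$ is $C$-admissible, then for all $f\in\mathcal H$ and $g\in\mathcal H_0$,*
$$\|g\|<\theta\|f\|\ \Longrightarrow\ \Omega(g)\le C^N\Omega(f).\tag{7}$$
*If $\Omega$ is l.s.c., this holds for all $g\in\mathcal H$.*

*(b) Suppose $\Omega(2f)\le K\Omega(f)$ for some $K$ and all $f$. Then $\Omega$ is boundedly admissible iff there is $C'$ such that, for all $f\in\mathcal H$ and $g\in\mathcal H_0$,*
$$\|g\|<\|f\|\ \Longrightarrow\ \Omega(g)\le C'\,\Omega(f).$$

*(c) If $\kappa$ is of type A and $\Omega$ is l.s.c., then $\Omega$ is $C$-admissible iff it satisfies (5) with the same $C$.*

*For type A one can take $N=n+2$ for any $n\ge3$ with $\cos^n(\pi/n)\ge\theta$.*

For type A, the choices $n=3$, $\theta=1/8$ and $h(r)=\inf_{\|f\|\ge r}\Omega(f)$ give (2). Taking $C=1$ and letting $\theta\to1$ gives the weak increasing property of Theorem 1 for $g\in\mathcal H_0$.

We deduce Theorem 2 from a statement about interpolation alone. For $w\ne0$, let $Q_w$ be the orthogonal projection onto $w^\perp$.

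**Theorem 3** *Let $d\ge2$ and let $\kappa$ be of type A or B.*

*(a) Let $0\ne w\in\mathcal H$. For type B, assume that $w$ has a zero in $\mathcal X$. Then there are finite sets $X_j\subset\mathcal X$ with $P_{X_j}f\to Q_wf$ for every $f\in\mathcal H$. In particular, for type A,*
$$\overline{\{P_Xf:X\text{ finite}\}}=\{g\in\mathcal H:\langle g,f-g\rangle=0\}.\tag{8}$$

*(b) For each $\theta\in(0,1)$ there is $N$, with the value stated in Theorem 2 for type A, such that whenever $f\in\mathcal H$, $g\in\mathcal H_0$ and $\|g\|<\theta\|f\|$, we have $g=P_{X_N}\cdots P_{X_1}f$ for some finite sets $X_1,\dots,X_N$.*

Thus five rounds of Gaussian interpolation turn any function exactly into any kernel expansion of less than one eighth of its norm.

To prove this, we sample along the zero set of a function close to $w$. We must show that, generically, the scalar multiples of that function are the only elements of $\mathcal H$ vanishing there. Two lemmas prepare for this. The first is a Liouville theorem on a countable set.

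**Lemma 1** *There are points $z_j\in\mathbb C^d$ and weights $c_j>0$, with $\sum_jc_j<1$, such that every entire function $m$ with $\sup_jc_j^2|m(z_j)|<\infty$ is constant.*

*Proof:* For $l\ge1$ let $G_l=\{z\in2^{-l}(\mathbb Z+i\mathbb Z)^d:|z|<1\}$, so that $|G_l|\le2^{4dl}$. For all $k,l\ge1$ and $z\in G_l$, list the point $16^kz$ with weight $2^{-k-5dl}$. Since $d\ge2$, the weights sum to at most $1/3$.

Let $m\not\equiv0$ have supremum $K<\infty$. Put $m_k(z)=m(16^kz)$ and $p=10d$. Then $|m_k|\le K4^k2^{pl}$ on $G_l$.

Let $a$ maximize $(1-|z|)^p|m_k(z)|$ on the closed unit ball, and put $\delta=1-|a|>0$. On the ball $|z-a|\le\delta/2$ we have $|m_k|\le2^p|m_k(a)|$. By Cauchy's estimate there is $\eta\in(0,1/2)$, depending only on $d$, such that $|m_k|\ge|m_k(a)|/2$ on the ball $|z-a|\le\eta\delta$. This ball meets $G_l$ for some $l$ with $2^l\le2\sqrt d/(\eta\delta)$. Hence
$$\delta^p|m_k(a)|\le2K4^k(2\sqrt d/\eta)^p .$$
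By the choice of $a$, it follows that $|m(z)|\le K'4^k$ for $|z|\le16^k/2$, with $K'$ independent of $k$. Cauchy's estimate, with $k\to\infty$, gives $\nabla m\equiv0$. ∎

Let $\mathcal W$ be the open set of functions in $\mathcal H$ that take both signs on $\mathcal X$. Call $w\in\mathcal W$ *simple* if each irreducible component of its zero set in $\mathbb C^d$ contains a point $x\in\mathcal X$ with $\nabla w(x)\ne0$.

**Lemma 2** *The simple functions are dense in $\mathcal W$. For type A they are dense in $\mathcal H$.*

*Proof:* We use Bertini's theorem (Jouanolou, 1983, §6) in the following form. Let $\psi_1,\dots,\psi_r$ be regular functions without a common zero on a smooth irreducible complex variety. Suppose the map $[\psi_1:\dots:\psi_r]$ has image of dimension at least two. Then, for $b$ outside a proper algebraic subset of $\mathbb C^r$, the zero set of $p=\sum b_j\psi_j$ is connected and $dp\ne0$ on it. The exceptional set is nowhere dense in any real subspace that spans $\mathbb C^r$ over $\mathbb C$.

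*Type B.* Apply this to the monomials of degree at most $n$, for $n\ge1$. We obtain a dense set of functions $e^{-\gamma z\cdot z}p(z)$ in $\mathcal H$ whose complex zero set is a connected manifold on which the gradient does not vanish. Those in $\mathcal W$ have a zero in $\mathcal X$, so they are simple.

*Type A.* Take $\hat w$ constant on each of finitely many closed cubes of the grid $\delta\mathbb Z^d$ contained in $U$, and zero elsewhere. As $\delta$ varies, the resulting real functions are dense in $\mathcal H$. They have the form $w=ET$, where
$$E(z)=\prod_{k=1}^d\frac{2\sin(\delta z_k/2)}{z_k},\qquad T(z)=\sum_{\omega\in\Gamma}b_\omega e^{i\omega\cdot z},\qquad b_{-\omega}=\overline{b_\omega}.$$
Here $\Gamma=-\Gamma\subset\delta(\mathbb Z+\frac12)^d$ is the set of centers of the cubes. By refining the grid we may assume that $\Gamma$ is not contained in a line. Write
$$T(z)=e^{i\delta(z_1+\dots+z_d)/2}\,p(e^{i\delta z_1},\dots,e^{i\delta z_d})$$
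with a Laurent polynomial $p$. The map defined by the monomials of $p$ has image of the same dimension as the affine hull of $\Gamma$, so Bertini's theorem applies on $(\mathbb C\setminus\{0\})^d$. After an arbitrarily small change of $b$ that preserves $b_{-\omega}=\overline{b_\omega}$, the set $\{p=0\}$ is connected, $dp\neq0$ on it, and $T(0)\ne0$.

Put $\tau=2\pi/\delta$. Then $T(z+\tau e_k)=-T(z)$. So $T$ takes both signs on the open cube $(0,\tau)^d$ and has a zero $x_0$ there. Since $E>0$ on this cube, $w\in\mathcal W$.

The manifold $\{T=0\}$ is a covering space of the connected manifold $\{p=0\}$. Each of its components therefore contains a point of $x_0+\tau\mathbb Z^d$, and there $\nabla w=E\nabla T\ne0$. The remaining components of $\{w=0\}$ are the hyperplanes $z_k=n\tau$ with integer $n\ne0$. Each contains the point $n\tau e_k$, where $\nabla w=T\nabla E\ne0$. Thus $w$ is simple. ∎

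Irreducibility is a classical tool for recovering multivariate signals from their zero crossings (Curtis & Oppenheim, 1987). We also have to exclude multiples of $w$ by entire functions, which is the purpose of Lemma 1.

**Proposition 2** *For all $w$ in a dense subset of $\mathcal W$, every $v\in\mathcal H$ that vanishes on $\{x\in\mathcal X:w(x)=0\}$ belongs to $\mathbb Rw$.*

*Proof:* Let $S(w)$ be the set of points of $\mathcal X$ near which $w$ takes both signs, that is, $S(w)=\overline{\{w>0\}}\cap\overline{\{w<0\}}$ with closures in $\mathcal X$. Consider two properties of $w\in\mathcal W$.

- **(D)** If $v\in\mathcal H$ vanishes on $S(w)$, then $v/w$ is entire.
- **(M)** If $v\in\mathcal H$ and $v/w$ is entire, then $v\in\mathbb Rw$.

Together they imply the conclusion. By Baire's theorem, it suffices to show that each holds on a dense $G_\delta$ subset of $\mathcal W$.

**Claim 1:** (D) holds on a dense set.

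Let $w$ be simple. Let $V$ be an irreducible component of its complex zero set, and choose $x\in V\cap\mathcal X$ with $\nabla w(x)\ne0$. Near $x$, the set $V$ is the graph of a holomorphic function of $d-1$ coordinates that is real for real arguments. The real points of this graph lie in $S(w)$. If $v$ vanishes on them, it vanishes on an open piece of $V$, and hence on all of $V$. Since $w$ vanishes to first order along every such $V$, the quotient $v/w$ is entire. Now apply Lemma 2.

**Claim 2:** (M) holds on a dense set.

Fix $w_0\in\mathcal H$ and $\varepsilon>0$. Take $z_j,c_j$ from Lemma 1, and unit vectors $u_j$ with $|u_j(z_j)|\ge\beta(z_j)/2$. Let
$$w=w_0+\varepsilon\sum_jt_jc_ju_j,$$
where the $t_j$ are independent and uniform on $[-1,1]$. Then $\|w-w_0\|<\varepsilon$.

Given the other variables, $w(z_j)$ is an affine function of $t_j$ whose slope has modulus at least $\varepsilon c_j\beta(z_j)/2$. So the event $|w(z_j)|\le\varepsilon c_j^2\beta(z_j)/2$ has probability at most $c_j$. Since $\sum c_j<1$, some outcome $w$ avoids all these events. If $v=mw\in\mathcal H$ with $m$ entire, then $c_j^2|m(z_j)|\le2\|v\|/\varepsilon$ for all $j$. Hence $m$ is constant, and it is real because $v$ and $w$ are.

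**Claim 3:** Both properties define $G_\delta$ sets.

If $w$ has no zero on the circle $\{a+e^{it}b:t\in\mathbb R\}$, where $a,b\in\mathbb C^d$, put
$$D_{a,b}(v,w)=v(a)-\frac{w(a)}{2\pi}\int_0^{2\pi}\frac vw(a+e^{it}b)\,dt .$$
Then $v/w$ is entire iff $D_{a,b}(v,w)=0$ for all such $a,b\in(\mathbb Q+i\mathbb Q)^d$. Necessity is the mean value property. For sufficiency, fix $a_0\in\mathbb C^d$. Since $w\not\equiv0$, there is a rational $b$ whose circle about $a_0$ avoids the zeros of $w$. The circle mean is a holomorphic function $m(a)$ near $a_0$. The identity $v=wm$ holds at the rational points near $a_0$, and hence throughout a neighborhood.

The set where (D) fails is therefore the union, over rational $a,b$ and integers $n\ge1$, of the sets of $w\in\mathcal W$ satisfying the following condition:

> $|w|\ge1/n$ on the circle, and some $v$ with $\|v\|\le1$ vanishes on $S(w)$ and has $|D_{a,b}(v,w)|\ge1/n$.

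Each of these sets is closed in $\mathcal W$. To see this, let $w_j\to w$ have witnesses $v_j$, and pass to a subsequence with $v_j\to v$ weakly. By (P1), the inequalities pass to the limit.

It remains to check that $v$ vanishes at each $x\in S(w)$. Let $B\subset\mathcal X$ be a ball about $x$. For large $j$, the function $w_j$ takes both signs on $B$. Its zero set is nowhere dense, so the closures of $\{w_j>0\}$ and $\{w_j<0\}$ cover $B$. Since $B$ is connected, it meets $S(w_j)$. Thus $v_j$ has zeros tending to $x$, and $v(x)=0$.

Similarly, the set where (M) fails is the union, over rational $x\in\mathcal X$ and $n\ge1$, of the sets of $w\in\mathcal W$ satisfying:

> Some $v\perp w$ has $\|v\|\le1$, $|v(x)|\ge1/n$ and $v/w$ entire.

These sets are closed in $\mathcal W$ by the same weak compactness argument, because the identities $D_{a,b}=0$ pass to the limit. ∎

*Proof of Theorem 3:* (a) First let $w$ be as in Proposition 2. Let $X_j$ consist of the first $j$ terms of a dense sequence in its zero set in $\mathcal X$. The orthogonal complement of $\bigcup_j\mathcal H_{X_j}$ is $\mathbb Rw$, so $P_{X_j}\to Q_w$ strongly.

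The map $w\mapsto Q_w$ is norm continuous, and the strong topology on contractions of the separable space $\mathcal H$ is metrizable. So the conclusion holds for all nonzero $w\in\overline{\mathcal W}$.

For type A, $\overline{\mathcal W}=\mathcal H$ by Lemma 2. For type B, suppose $w(x)=0$, and use (P2) to choose $u$ with $u(x)=0$ and $\nabla u(x)\ne0$. Then $w+\varepsilon u\in\mathcal W$ for all small $\varepsilon>0$, so $w\in\overline{\mathcal W}$.

The inclusion $\subseteq$ in (8) is clear. Conversely, if $g\ne f$ and $g\perp f-g$, then $g=Q_{f-g}f$. The point $f$ itself is a limit of interpolants on sets that become dense in $\mathcal X$.

(b) We first reach the target approximately, and then exactly.

*Step 1: the spiral.* This is the construction of Dinuzzo & Schölkopf (2012) and Yu et al. (2013), with the number of steps recorded. Let $n\ge3$ and $q_n=\cos^n(\pi/n)$, so that $q_n\to1$. If $u,u'$ lie in a two-dimensional subspace and $\|u'\|\le q_n\|u\|$, then
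$$u'=Q_{w_n}\cdots Q_{w_1}u$$
for some nonzero $w_1,\dots,w_n$ in that subspace.

For $u\ne0$, identify the subspace with $\mathbb C$ and rescale so that $u=1$ and $u'=re^{i\varphi}$, with $|\varphi|\le\pi$. Projecting on successive lines turned by angles $\alpha_1,\dots,\alpha_n$ sends $1$ to $e^{i\sum\alpha_j}\prod\cos\alpha_j$. Take $\alpha_1=\varphi/n+t$, $\alpha_2=\varphi/n-t$, and all other angles equal to $\varphi/n$. The product of cosines is at least $q_n$ at $t=0$, and is zero at $t=\pi/2-\varphi/n$. It therefore equals $r$ for some $t$.

*Step 2: approximate reachability.* We find $N'$, independent of $f$, such that every $h$ with $\|h\|\le\theta\|f\|$ is a limit of vectors $P_{X_{N'}}\cdots P_{X_1}f$. Products of strongly convergent contractions converge strongly. So it suffices to send $f$ to $h$ by $N'$ projections $Q_w$ covered by (a). For type A, Step 1 does this with $N'=n$ whenever $q_n\ge\theta$.

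For type B, fix distinct $x_0,x_1\in\mathcal X$. Call $(u,u')$ a *move* if $\|u'\|\le q_n\|u\|$ and $u'(x)=u(x)$ for some $x\in\{x_0,x_1\}$. Then $u$ and $u'$ have the same component along $\kappa_x$. Their components in $\kappa_x^\perp$ therefore satisfy the same norm inequality. Step 1, applied inside $\kappa_x^\perp$, realizes the move by $n$ projections $Q_w$ with $w(x)=0$.

Let $P_0,P_1$ be the projections on the lines through $\kappa_{x_0},\kappa_{x_1}$, and let $\Pi$ be the plane they span. On $\Pi$ the operator $P_0+P_1$ has eigenvalues $1\pm s$, with $0\le s<1$. Put $\sigma=\sqrt{(1+s)/2}<1$. For every $u\in\mathcal H$, one of $P_0u,P_1u$ has norm at most $\sigma\|u\|$. Making this choice repeatedly, starting from $f$ and from $h$, gives sequences $f_j,h_j\in\Pi$ with norms at most $\sigma^j\|f\|$.

Fix $k\ge1$ with $2\sigma^{2k}/(1-s)\le\sigma^2$. The vector $c\in\Pi$ with $c(x_0)=f_k(x_0)$ and $c(x_1)=h_k(x_1)$ then has norm at most $\sigma\|f\|$. Consider the chain
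$$f,\ f_1,\ \dots,\ f_k,\ c,\ h_k,\ \dots,\ h_1,\ h .$$
It has $\ell=2k+2$ links, and consecutive terms agree at $x_0$ or $x_1$. Its interior terms lie in $\Pi$ and have norm at most $\sigma\|f\|$.

Choose $n$ with $q_n^\ell\ge\max(\theta,\sigma)$. To the $j$th interior term add a vector orthogonal to $\Pi$, so that its norm becomes $q_n^j\|f\|$. This does not change its values at $x_0$ and $x_1$. Every link is now a move, so $N'=\ell n$ works.

*Step 3: exact reachability.* Let $g\in\mathcal H_Y$ with $Y=\{y_1,\dots,y_m\}$, and let $\|g\|<\theta\|f\|$. By (P2) there is $v$ with $v(y_i)=0$ and $\partial_1v(y_i)\ne0$ for all $i$. Scale it so that $h^*=g+v$ has norm less than $\theta\|f\|$.

For small $t\in\mathbb R^m$ put $X(t)=\{y_i+t_ie_1\}_{i=1}^m$, and define the smooth map
$$F(t,h)=\big((P_{X(t)}h)(y_i)-g(y_i)\big)_{i=1}^m .$$
Since $P_Yh^*=g$, we have $F(0,h^*)=0$. The residual $h^*-P_{X(t)}h^*$ vanishes at $y_i+t_ie_1$, and equals $v$ when $t=0$. Differentiating the first of these facts gives
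$$\partial_tF(0,h^*)=\operatorname{diag}\big(\partial_1v(y_1),\dots,\partial_1v(y_m)\big),$$
which is invertible. By the implicit function theorem, for every $h$ near $h^*$ there is $t$ with $F(t,h)=0$, that is, $P_YP_{X(t)}h=g$. By Step 2, one such $h$ has the form $P_{X_{N'}}\cdots P_{X_1}f$. Hence $N=N'+2$ works. ∎

*Proof of Theorem 2:* (a) Apply (4) $N$ times along the product in Theorem 3(b). The statement for l.s.c. $\Omega$ follows because $\mathcal H_0$ is dense.

(b) $\Rightarrow$: If $\|g\|<\|f\|$, then (a) with $\theta=1/2$ gives $\Omega(g)\le K\Omega(g/2)\le KC^N\Omega(f)$.

$\Leftarrow$: Either $P_Xf=f$ or $\|P_Xf\|<\|f\|$. So (4) holds with constant $\max(1,C')$.

(c) $\Rightarrow$: If $f\perp g$, then by (8) $f$ is a limit of interpolants of $f+g$. Now use (4) and lower semicontinuity.

$\Leftarrow$: Apply (5) to $P_Xf$ and $f-P_Xf$. ∎

For homogeneous regularizers the characterization is especially simple. For seminorms it determines the best factor within a factor of two.

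**Theorem 4** *Let $d\ge2$ and let $\kappa$ be of type A or B.*

*(a) Let $\Omega$ be positively homogeneous and boundedly admissible, with $0<\Omega(g)<\infty$ for some nonzero $g\in\mathcal H_0$. Then $\Omega(\cdot)/\|\cdot\|$ lies between two positive constants on $\mathcal H_0\setminus\{0\}$.*

*(b) Let $\kappa$ be of type A. Let $\Omega$ be an l.s.c. seminorm, possibly taking the value $\infty$, with $0<\Omega(g)<\infty$ for some $g$. Put $\Delta=\sup_{\|u\|=1}\Omega(u)\big/\inf_{\|u\|=1}\Omega(u)$. The least $C\in[1,\infty]$ for which (4) holds, taken to be $\infty$ if no finite $C$ works, satisfies $\Delta/2\le C\le\Delta$.*

*Proof:* (a) By (7) and homogeneity, $\theta\,\Omega(u)\le C^N\Omega(v)$ for all unit vectors $u,v\in\mathcal H_0$.

(b) The upper bound follows from $\|P_Xf\|\le\|f\|$. For the lower bound, let $u,v$ be unit vectors. The vectors $(v+u)/2$ and $(v-u)/2$ are orthogonal and sum to $v$. By Theorem 2(c), $\Omega$ is at most $C\Omega(v)$ on each. Their difference is $u$, so $\Omega(u)\le2C\Omega(v)$. ∎

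**Remark 1** Theorem 3 also gives a relaxed version of the matrix theorem of Argyriou et al. (2009) and Yu et al. (2013). Let $\kappa$ be of type A, and regard $k$ tasks as an operator $B:\mathbb R^k\to\mathcal H$. If $\Omega$ is l.s.c. and $\Omega(P_XB)\le C\Omega(B)$ for all $X$ and $B$, then
$$16A^*A\preceq B^*B\ \Longrightarrow\ \Omega(A)\le C^{4k}\Omega(B).$$
Indeed, each $Q_w$ costs at most a factor $C$. Write $A=\sum_j\sigma_ju_jv_j^*B$, where $(v_j)$ is an orthonormal basis of the range of $B$, the $u_j$ are orthonormal, and $0\le\sigma_j\le1/4$. Take orthonormal $o_j$ orthogonal to all these vectors. Two projections with normals in the plane of $v_j,o_j$ send $v_j$ to $o_j/2$. After this is done for all $j$, two more with normals in the plane of $o_j,u_j$ send $o_j/2$ to $\sigma_ju_j$.

## 4. Beyond Entire Kernels

We now show that the hypothesis on the kernel cannot be dropped. Until the final example, $\mathcal X=\mathbb R^d$ and $\kappa$ has the form (6) with $\rho$ even and integrable.

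**Theorem 5** *Suppose $\rho>0$ and $\log\rho$ is Lipschitz with constant $\mu$. Let $(Mf)(x)=x_1f(x)$ and $\varepsilon>0$. Define*
$$\Omega(f)=\|f\|+\varepsilon\|Mf\|,$$
*with $\Omega(f)=\infty$ if $Mf\notin\mathcal H$. Then $\Omega$ is l.s.c., finite on $\mathcal H_0$, and $(1+\varepsilon\mu)$-admissible. It is unbounded on the unit sphere of $\mathcal H_0$.*

*Proof:* If $f_j\to f$ and $\|Mf_j\|\le t$, every weak limit point of $(Mf_j)$ equals $Mf$ pointwise. Hence $\|Mf\|\le t$, and $\Omega$ is l.s.c.

Let $B$ be the Fourier multiplier with symbol $i\partial_1\log\rho$. It maps $\mathcal H$ to itself, and $\|B\|\le\mu$. Integration by parts in (6) gives
$$M\kappa_y=y_1\kappa_y+B\kappa_y.\tag{9}$$
So $\Omega$ is finite on $\mathcal H_0$. Also $\Omega(\kappa_y)\to\infty$ as $y_1\to\infty$, while $\|\kappa_y\|$ is constant.

Let $P=P_X$ and $Mf\in\mathcal H$. The functions $MPf$ and $Mf$ agree on $X$, so $PMPf=PMf$. By (9), $(I-P)MPf=(I-P)BPf$. Therefore $\|MPf\|\le\|Mf\|+\mu\|f\|$, which gives (4) with $C=1+\varepsilon\mu$. ∎

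Combining this with Section 3 gives the dichotomy.

**Theorem 6** *Let $d\ge2$ and $\rho(\xi)=e^{-V(|\xi|)}$, where $V\in C^1[0,\infty)$ and $V'(r)$ has a finite or infinite limit as $r\to\infty$. The following are equivalent.*

*(a) The kernel is entire, that is, $V'(r)\to\infty$.*

*(b) The identity (8) holds for every $f\in\mathcal H$.*

*(c) Every boundedly admissible norm on $\mathcal H_0$ is equivalent to the RKHS norm.*

*(d) For some $C>1$, every $C$-admissible norm on $\mathcal H_0$ is equivalent to the RKHS norm.*

*Proof:* Under (a) the kernel is of type A. Theorems 3 and 4 give (b) and (c), and (c) implies (d).

Suppose (a) fails. Integrability of $\rho$ excludes the limit $-\infty$, so $V'$ is bounded and Theorem 5 applies. Its regularizer, restricted to $\mathcal H_0$ and with $\varepsilon$ small, refutes (d). It also refutes (b): for an l.s.c. seminorm, (8) and (4) imply (5), and hence boundedness on the unit sphere, as in the proof of Theorem 4(b). ∎

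For $\rho(\xi)=e^{-|\xi|^p}$ with $p\ge1$, these conditions hold exactly when $p>1$. The case $p=1$ is, up to a constant, the kernel $(1+|x-y|^2)^{-(d+1)/2}$. So even real analyticity is not enough.

For Matérn kernels the new regularizers include penalties of a familiar kind. Fix $\chi\in C_c^\infty(\mathbb R^d)$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^d$, sum to one. Put
$$\Omega_p(f)=\big\|\,(\|\chi_jf\|)_{j\in\mathbb Z^d}\big\|_{\ell^p}.$$
For $p=1$ this is a group lasso over spatial cells. On a sum of $n$ widely separated integer translates of a bump, $\Omega_p$ has order $n^{1/p}$, while the RKHS norm has order $n^{1/2}$. So the two are inequivalent for $p\ne2$.

**Theorem 7** *Let $\rho(\xi)=(1+|\xi|^2)^{-s}$ with $s>d/2$. For every $0<p\le\infty$, the regularizer $\Omega_p$ is finite on $\mathcal H_0$ and boundedly admissible.*

*Proof:* We use the exponential weights of Combes & Thomas (1973). Let $M_\eta$ be multiplication by $e^{\eta\cdot x}$, where $\eta\in\mathbb R^d$ and $|\eta|<1$. Shifting the contour in (6) gives
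$$M_\eta\kappa_y=e^{\eta\cdot y}(I+B_\eta)\kappa_y,$$
where $I+B_\eta$ is the Fourier multiplier with symbol
$$\frac{\rho(\xi+i\eta)}{\rho(\xi)}=\Big(1+\frac{2i\,\xi\cdot\eta-|\eta|^2}{1+|\xi|^2}\Big)^{-s}.$$
Choose $c\in(0,1)$ such that $\|B_\eta\|\le1/2$ whenever $|\eta|\le c$.

Let $u\in\mathcal H$ have compact support, and let $|\eta|\le c$. Then $M_\eta P_Xu=(I+B_\eta)g$ for some $g\in\mathcal H_X$. This function agrees with $M_\eta u$ on $X$, so $g+P_XB_\eta g=P_XM_\eta u$. Hence $\|g\|\le2\|M_\eta u\|$, and
$$\|M_\eta P_Xu\|\le3\|M_\eta u\|.\tag{10}$$

Here $\mathcal H$ is the Sobolev space $H^s$. Translations are isometries of it, and smooth compactly supported functions are bounded multipliers. So there is $K$ such that, for all $j$ and $|\eta|\le c$,
$$\|\chi_jv\|\le Ke^{-\eta\cdot j}\|M_\eta v\|,\qquad\|M_\eta\chi_jf\|\le Ke^{\eta\cdot j}\|\chi_jf\| .$$
Combine these with (10), taking $\eta=c(k-j)/|k-j|$, or $\eta=0$ if $k=j$. This gives
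$$\|\chi_kP_X(\chi_jf)\|\le3K^2e^{-c|k-j|}\|\chi_jf\|,$$
uniformly in $X$. Now $P_Xf=\sum_jP_X(\chi_jf)$ is a finite sum. So (4) follows from Young's inequality when $p\ge1$, and from the subadditivity of $t^p$ when $p<1$.

Finally, every element of $\mathcal H_X$ interpolates some compactly supported function on $X$. By (4), $\Omega_p$ is therefore finite on $\mathcal H_0$. ∎

The assumption $d\ge2$ in Theorem 2 cannot be dropped either.

**Example 1** Let $\mathcal X$ be a bounded interval and let $\kappa$ be of type B, for instance Gaussian. We first check that $\{P_Xf:X\text{ finite}\}$ is relatively compact for each $f$. Given a sequence $(X_n)$, we can pass to a subsequence of one of two kinds.

- If $|X_n|\to\infty$, every weak limit point of $u_n=f-P_{X_n}f$ is zero, by (P1) and Hurwitz's theorem. Hence $\|u_n\|^2=\langle u_n,f\rangle\to0$.
- If $|X_n|$ is constant and the points converge, the divided differences of $x\mapsto\kappa_x$ form bases of $\mathcal H_{X_n}$. They converge to the representers of Hermite data, which are linearly independent. Hence $P_{X_n}$ converges.

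We now use a construction in the style of quasicentral approximate units (Arveson, 1977). By the compactness just shown, we can choose inductively projections $\Pi_j$ on strictly increasing initial segments of the monomial basis, such that $\|(I-\Pi_{j+1})P_X\Pi_j\|\le2^{-j}$ for all $X$. Put
$$\Omega(f)=\|f\|+\varepsilon\sum_{j\ge1}\|(I-\Pi_j)f\| .$$
We have $\|(I-\Pi_{j+1})P_Xf\|\le\|(I-\Pi_j)f\|+2^{-j}\|f\|$, so $\Omega$ is $(1+2\varepsilon)$-admissible. It is l.s.c. and finite on the span of the basis, hence on $\mathcal H_0$ by (4). It is unbounded on the normalized basis vectors, so (7) fails.

## 5. Conclusion

For the Gaussian kernel and the other entire kernels considered here, in dimension at least two, the obstruction found by Yu et al. (2013) survives both the restriction to point data and any constant loss in optimality. For Matérn kernels it does not survive even a factor $1+\varepsilon$, and group-sparse penalties become available. Among radial kernels with a regular spectral tail, the dividing line is whether the kernel is entire.

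Three cases remain open: entire kernels on the whole real line, Matérn kernels on bounded domains, and densities for which $V'$ is unbounded without tending to infinity. Our result is also a worst-case statement. The data sites in Theorem 3 come from a category argument, so we obtain no bound on their number and make no claim about typical random designs.
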